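# Detecting Markov Chain Transience on Parameter Sets of Measure Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo method of Mandjes, Patch and Walton uses a given Lyapunov function to detect whether a family of Markov chains is unstable on a parameter set of positive Lebesgue measure. We ask whether simulation can detect an unstable set of measure zero, such as one unknown point, and at what cost. We consider irreducible chains with finitely many moves from each state, indexed by a compact subset of $\mathbb R^I$, whose transition laws are uniformly Lipschitz in Hellinger distance.

Without any Lyapunov function, we construct a single searching Markov chain that is transient if and only if some parameter is transient. In that case the search converges almost surely to a transient parameter. We then study the largest mean return time that $t$ simulated transitions can certify. If the transient set is non-empty and has Hausdorff codimension $D$, an algorithm that does not know $D$ certifies $t^{2/(D+2)-o(1)}$ for all large $t$, and $t^{\beta(D)-o(1)}$ for infinitely many $t$. Here $\beta(D)=1$ for $D\le2$ and $\beta(D)=8D/(D+2)^2$ for $D>2$. For every $D>0$ both exponents are optimal in the worst case, already among birth–death chains. In contrast, no simulation procedure can decide, for all such families, whether a null recurrent parameter is present.

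## 1. Introduction

The stability of a queueing system can depend on its parameters in irregular ways. Networks may be unstable although every station has load below one (Rybko and Stolyar, 1992; Bramson, 1994), and no algorithm decides the stability of all homogeneous random walks in an orthant (Gamarnik, 2002). It is therefore useful to know what can be learned by simulation.

Wieland, Pasupathy and Schmeiser (2003) proposed simulation as a means of checking a given network. Leahu, Mandjes and Oprescu (2016) locate stability thresholds under monotonicity assumptions. Mandjes, Patch and Walton (2017), henceforth MPW, dispense with assumptions on the shape of the stability region. They run one annealing chain over states and parameters, guided by a Lyapunov function $f$. Along this chain $f$ grows sublinearly if all parameters have uniformly negative drift, and linearly if a set of positive Lebesgue measure has positive drift.

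This paper asks what happens below positive measure. *Can a Monte Carlo search detect, and locate, an unstable set that uniform sampling never hits? How does the cost depend on the size of that set?*

Such sets occur in standard models. In a Jackson network with no overloaded station, the chain is transient exactly when at least three stations have load one (Popov, 2026). A better choice of $f$ does not reveal them, because strictly positive drift persists under small changes of the parameter (Remark 2.3).

Our starting point is that two parameters at distance $r$ behave alike for about $r^{-2}$ steps. A transient parameter is thus surrounded by parameters with long excursions, even if all of them are stable. A search can follow these excursions, halving its step size as it roughly quadruples its run length. We obtain three conclusions for the regular families defined in Section 2.

First, the principle of MPW that one Markov chain summarizes the whole family holds in an exact form. Our search is transient if and only if at least one parameter is transient, and it then converges to such a parameter (Theorems 3.2 and 3.3).

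Second, the worst-case cost is determined by the Hausdorff codimension $D$ of the transient set. No finite simulation establishes transience, but it can give a lower confidence bound for a mean return time. Let $M_t$ be the largest such bound obtained from $t$ simulated transitions. We give an algorithm for which, almost surely,

$$
\liminf_{t\to\infty}\frac{\log M_t}{\log t}\ge\frac{2}{D+2},
\qquad
\limsup_{t\to\infty}\frac{\log M_t}{\log t}\ge\beta(D):=
\begin{cases}1,&D\le2,\\[2pt] \dfrac{8D}{(D+2)^2},&D>2.\end{cases}
\tag{1.1}
$$

For $D>0$ neither exponent can be improved, even by procedures that may restart the simulator from any state (Theorems 3.6 and 3.7). Positive measure gives $D=0$, where both exponents equal one, in line with the linear growth in MPW. Up to codimension two, nearly linear growth still occurs infinitely often. For a single transient point in three dimensions, the best guarantee is $t^{24/25}$.

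Third, transience cannot be replaced by the failure of positive recurrence. Even an infinite simulation cannot decide in general whether a null recurrent parameter is present (Proposition 3.4).

Several ingredients come from other fields.

- Leitão, Viana Parente Lopes and Altmann (2013) shrink Monte Carlo steps as the escape time grows, in order to find long-lived orbits of chaotic systems.
- Search on a tree of cubes is standard for continuum-armed bandits (Bubeck et al., 2011; Kleinberg, Slivkins and Upfal, 2019). So are lower bounds that hide a small cube, and the count $r^{-D}\cdot r^{-2}$ behind the first exponent in (1.1).
- Multi-fidelity versions of tree search are studied by Fiegel, Gabillon and Valko (2020) and de Montbrun and Gerchinovitz (2024). There the error of an evaluation is controlled by its cost. Here the escape probability may be discontinuous, and finite runs approximate it at no prescribed rate.
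- We use the link between random subtrees and Hausdorff dimension due to Hawkes (1981) and Lyons (1990). Optimizing over geometrically spaced scales is familiar from uniform Diophantine approximation (Bugeaud and Liao, 2016).
- Proposition 3.4 is in the spirit of the topological obstructions to testing of Dembo and Peres (1994).

Section 2 sets up the model and Section 3 states the algorithms and results. Section 4 contains the proofs, with three technical lemmas deferred to the appendix. Section 5 gives two examples and Section 6 concludes.

## 2. Framework

Let $\mathcal L\subset[0,1]^I$ be compact and non-empty, and let $|\cdot|$ be the maximum norm. For $\lambda\in\mathcal L$, let $X^{(\lambda)}$ be a Markov chain with kernel $P_\lambda$ on a countably infinite set $\mathcal X$. We fix a state $0\in\mathcal X$, such as the empty system.

**Assumption 2.1.** Each $P_\lambda$ is irreducible and has finitely supported rows. There is a constant $h>0$ such that

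$$
\sum_y\Big(\sqrt{P_\lambda(x,y)}-\sqrt{P_\gamma(x,y)}\Big)^2\le h^2|\lambda-\gamma|^2
\qquad\text{for all }x\in\mathcal X,\ \lambda,\gamma\in\mathcal L .
\tag{2.1}
$$

We call such a family *regular*, and assume regularity throughout. Our algorithms do not need to know $h$. Condition (2.1) holds if each state has a bounded number of possible moves, whose probabilities are uniformly Lipschitz in $\lambda$ and bounded away from zero.

Start the chain at $0$, let $T$ be its first return time to $0$, and put

$$
p_n(\lambda)=\mathbb P_\lambda(T>n),\qquad q(\lambda)=\mathbb P_\lambda(T=\infty),\qquad m(\lambda)=\mathbb E_\lambda T .
$$

For a positive recurrent chain, $1/m(\lambda)$ is the stationary probability of $0$. The *transient set* is $\overline{\mathcal L}=\{\lambda:q(\lambda)>0\}$. When it is non-empty, its codimension is $D=I-\dim_H\overline{\mathcal L}$.

Lemma A.1 gives

$$
|p_n(\lambda)-p_n(\gamma)|\le h\sqrt n\,|\lambda-\gamma| .
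\tag{2.2}
$$

Hence $q=\inf_n p_n$ is upper semicontinuous, and the sets $\{q\ge\eta\}$ are compact.

**Definition 2.2.** At step $t$, a *procedure* chooses $(x_t,\gamma_t)\in\mathcal X\times\mathcal L$ and receives a fresh sample from $P_{\gamma_t}(x_t,\cdot)$. It may then issue a *claim* $(\lambda,M)\in\mathcal L\times(0,\infty)$. All its choices are measurable functions of the samples received so far and of its own randomness. A claim is *true* if $m(\lambda)\ge M$. We write $M_t$ for the maximum of $1$ and the values claimed in the first $t$ steps.

This definition permits rejection steps that restore an earlier state, as in MPW, and it permits jumps to states never visited. Our own algorithms only simulate paths started from $0$.

**Remark 2.3.** Suppose that $f\ge0$ has finite sublevel sets and uniformly bounded increments. Suppose also that at some parameter $\theta$ its $\sigma$-step drift is at least $\delta>0$ outside a finite set. By Lemma A.1 the drift is at least $\delta/2$ for all nearby parameters, so these are transient too. Thus if $\mathcal L=[0,1]^I$ and $\overline{\mathcal L}$ has measure zero, no parameter satisfies the positive drift condition of MPW, whichever $f$ is used.

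## 3. Implementation and main results

### 3.1. Algorithm

For $j\ge0$, partition $[0,1]^I$ into the $2^{Ij}$ dyadic cubes of side $2^{-j}$, which we call the cubes of *depth* $j$. They form a tree with root $[0,1]^I$, in which each cube has $2^I$ children. In each cube $Q$ that meets $\mathcal L$, fix a point $\lambda_Q\in Q\cap\mathcal L$. The run length at depth $j\ge1$ is

$$
\tau_j=\lceil 4^j/j\rceil .
$$

A *trial* at a cube $Q$ of depth $j$ runs $X^{(\lambda_Q)}$ from $0$ for $\tau_j$ steps. It succeeds if the chain does not return to $0$. If $Q$ misses $\mathcal L$, the trial fails without any simulation.

Let $p_Q$ be the success probability. It is positive whenever $Q$ meets $\mathcal L$, because there are states whose shortest path from $0$ is arbitrarily long. By (2.2),

$$
p_Q\ge q(\theta)-h\sqrt{2/j}\qquad\text{for every }\theta\in Q\cap\mathcal L .
\tag{3.1}
$$

**Algorithm 3.1 (Local search).** Start with $Q$ equal to the root, and repeat the following.

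1. If $Q$ is the root, draw a new integer $a\ge2$, with $\mathbb P(a=n)=2^{1-n}$. Otherwise keep $a$.
2. With probability $1/a$, replace $Q$ by its parent. The root is its own parent.
3. With the remaining probability, choose a child $Q'$ of $Q$ uniformly and run one trial at $Q'$. Replace $Q$ by $Q'$ if the trial succeeds.

This defines an irreducible Markov chain $S$. Its states are the root and the pairs $(Q,a)$, where $Q$ has positive depth and meets $\mathcal L$. Let $\Lambda_k$ be the value of $\lambda_Q$ after $k$ iterations. The integer $a$ controls how persistent the search is. It is randomized because the escape probability being sought is unknown.

### 3.2. Main results

**Theorem 3.2.** *If a regular family has no transient parameter, then $S$ is recurrent. If $\sup_{\lambda\in\mathcal L}m(\lambda)<\infty$, then $S$ is positive recurrent.*

**Theorem 3.3.** *If a regular family has at least one transient parameter, then $S$ is transient, and $\Lambda_k$ converges almost surely to a transient parameter.*

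In particular, if exactly one parameter is transient, the search converges to it. Null recurrent parameters do not mislead the search. Their presence, on the other hand, cannot be tested.

**Proposition 3.4.** *Let $\mathcal L=[0,1]$. There is no procedure and no measurable event $E$, determined by its entire infinite run, with the following property: for every regular family of recurrent birth–death chains, $\mathbb P(E)>1/2$ if and only if all parameters are positive recurrent.*

### 3.3. A test for instability

Algorithm 3.1 forgets its trials and may explore the same dead end many times. To obtain confidence bounds at the optimal rate, we repeat trials, store the outcomes, and thin the tree at random.

Fix $\alpha\in(0,1)$. To *examine* a cube $Q$ of depth $j\ge2$, run

$$
R_j=\big\lceil j^2\big((I+1)j+\log(1/\alpha)\big)\big\rceil
$$

independent trials. The cube *passes* if the fraction of successes is at least $2/j$. In that case we issue the claim $(\lambda_Q,\tau_j/j)$. An examination takes $O(j^24^j)$ steps.

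Let $d_1,d_2,\dots$ list every rational number in $[0,I]$ infinitely often. These serve as guesses for $D$.

**Algorithm 3.5 (Instability test).** Run independent threads $i=1,2,\dots$, giving thread $i$ the simulation steps whose index is an odd multiple of $2^{i-1}$. With $d=d_i$, thread $i$ proceeds as follows.

1. Draw a random subtree, the *skeleton*. It contains all cubes of depth at most $i$. For $j>i$, each skeleton cube of depth $j-1$ independently retains a uniformly chosen set of $b_j=2^{\lceil dj\rceil-\lceil d(j-1)\rceil}\le 2^I$ of its children.
2. Regard the cubes of depth at most $i$ as having passed, with no examination and no claim.
3. Draw a *ray* from the root, by choosing uniformly among the retained children at each depth. Follow it until a cube fails. Examine each cube on the way, unless its outcome is already stored.
4. Repeat step 3 with an independent ray.

Let $B_j$ be the number of skeleton cubes of depth $j$. The skeleton can be generated as it is needed. Rays that meet only stored outcomes change nothing and can be skipped: one draws the first unexamined cube directly, giving weight $1/B_j$ to each reachable candidate of depth $j$. A thread with no candidate left stays idle.

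**Theorem 3.6.** *Apply Algorithm 3.5 to a regular family. With probability at least $1-\alpha$ all its claims are true, and almost surely only finitely many are false. If $\overline{\mathcal L}$ is non-empty and has codimension $D$, then (1.1) holds almost surely.*

Thus one may reject the hypothesis $\sup_\lambda m(\lambda)\le M$ as soon as $M_t>M$. These tests have level $\alpha$ simultaneously for all $M$, and they have power one whenever a transient parameter exists.

**Theorem 3.7.** *Let $\mathcal L=[0,1]^I$ and $0<D\le I$, and fix any procedure. There are two regular families of birth–death chains with the following properties. In both, $\overline{\mathcal L}$ is compact and has codimension $D$, it is a single point if $D=I$, and all other parameters are positive recurrent. Almost surely on the event that only finitely many claims are false,*

$$
\liminf_{t\to\infty}\frac{\log M_t}{\log t}\le\frac2{D+2}\ \text{ for the first family},
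\qquad
\limsup_{t\to\infty}\frac{\log M_t}{\log t}\le\beta(D)\ \text{ for the second}.
$$

## 4. Proofs

We use the standard electrical facts about reversible chains; see Lyons and Peres (2016, Chapter 2). In particular, given conductances $c_0,c_1,\dots>0$, consider the birth–death chain with

$$
P(0,1)=1,\qquad P(x,x+1)=1-P(x,x-1)=\frac{c_x}{c_{x-1}+c_x}\quad(x\ge1).
\tag{4.1}
$$

It is transient if and only if $\sum_x1/c_x<\infty$, and its mean return time to $0$ is $2\sum_xc_x/c_0$.

### 4.1. Proofs of Theorems 3.2 and 3.3

Let $W^a$ be the walk on cubes meeting $\mathcal L$ that results from holding $a$ fixed in Algorithm 3.1. It is irreducible. It is also reversible, with respect to the weights

$$
w_a(\text{root})=1,\qquad w_a(Q')=(a-1)2^{-I}p_{Q'}\,w_a(Q)\quad\text{for a child $Q'$ of $Q$}.
\tag{4.2}
$$

The edge from $Q'$ to its parent has conductance $w_a(Q')/a$. Each excursion of $S$ from the root is an excursion of one of the walks $W^a$.

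**Lemma 4.1.** *If $W^a$ is transient, then its parameter converges almost surely to some $\Lambda\in\mathcal L$ with $q(\Lambda)\ge1/a$.*

*Proof.* Call a cube of positive depth *light* if its descendants have finite total weight. The network formed by a light cube, its descendants and its parent has finite total conductance, so it is recurrent. From any of these cubes the walk therefore reaches that parent almost surely. There are countably many cubes, so almost surely the walk does not remain forever inside a light cube.

A transient walk visits each finite set finitely often. To move between distinct cubes of depth $j$, it must visit a smaller depth. Hence for each $j\ge1$ it eventually remains inside one cube $Q^{(j)}$ of depth $j$, and none of these cubes is light. The parameter converges to a point $\Lambda\in\mathcal L$ in the closure of every $Q^{(j)}$.

Suppose that $q(\Lambda)<1/a$. Then $p_n(\Lambda)<1/a$ for some $n$. By (2.2), for large $j$ we have $\tau_j\ge n$ and $p_n\le1/a$ on $Q^{(j)}\cap\mathcal L$. Every descendant $Q'$ of $Q^{(j)}$ then has $p_{Q'}\le1/a$. By (4.2), each generation of descendants weighs at most $(a-1)/a$ times the previous one. So $Q^{(j)}$ is light, a contradiction. ∎

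*Proof of Theorem 3.2.* If $q\equiv0$, Lemma 4.1 shows that every $W^a$ is recurrent. Hence $S$ is recurrent.

The chain $S$ is reversible, with weight $1$ at the root and weight $2^{1-a}w_a(Q)$ at $(Q,a)$. If $m\le M$ on $\mathcal L$, Markov's inequality gives $p_Q\le M/\tau_j$ at depth $j$. The total weight is then at most

$$
1+\sum_{j\ge1}\frac{M^j}{\tau_1\cdots\tau_j}\sum_{a\ge2}2^{1-a}a^j .
$$

Since $a^j\le j!\,2^je^{a/2}$ and $e^{1/2}<2$, the inner sum is $O(2^jj!)$. Also $\tau_1\cdots\tau_j\ge2^{j(j+1)}/j!$. The total weight is therefore finite, and $S$ is positive recurrent. ∎

*Proof of Theorem 3.3.* Let $q(\theta)>0$, and choose $a$ with $(a-1)2^{-I}q(\theta)>1$. By (3.1) and (4.2), the conductances along the ray of cubes containing $\theta$ eventually grow geometrically. This ray has finite resistance, so $W^a$ is transient by Rayleigh monotonicity.

This value of $a$ is drawn with positive probability, so $S$ is transient. Almost surely, then, one of its excursions from the root is infinite. Lemma 4.1 applies to that excursion. ∎

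### 4.2. Proof of Theorem 3.6

In each thread, draw in advance the skeleton and the outcomes of all possible examinations. The rays are drawn independently, given these. Let $\mathcal G_j$ be the set of skeleton cubes of depth $j$ that pass together with all their ancestors.

The next lemma is the main estimate. It needs no information about the sets $\mathcal G_j$ beyond their being non-empty.

**Lemma 4.2.** *Consider a thread with $d_i=d$. For $n>i$, let $\Theta_n$ be the number of steps it uses until it first finds a cube of $\mathcal G_n$. Almost surely on the event that every $\mathcal G_j$ is non-empty,*

$$
\limsup_{n\to\infty}\frac{\log_2\Theta_n}{n}\le d+2,\qquad
\liminf_{n\to\infty}\frac{\log_2\Theta_n}{n}\le\frac2{\beta(d)} .
$$

*Proof.* Condition on the skeleton and the outcomes. Constants may depend on $i$, $I$ and $\alpha$. A ray meets $\mathcal G_j$ with probability $V_j=|\mathcal G_j|/B_j$. Put $v_j=-\log_2V_j$. Since $\mathcal G_j$ is non-empty,

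$$
0\le v_j\le\log_2B_j\le dj+O(1).
$$

The index of the first ray that meets $\mathcal G_n$ is geometric with mean $1/V_n$. All earlier rays stop at depth at most $n$. For $j<n$, we bound the number of examinations made at depth $j+1$ in two ways.

- Each of them is made by a different ray that meets $\mathcal G_j$. By Wald's identity, the expected number of such rays, up to and including the first that meets $\mathcal G_n$, is $V_j/V_n$.
- No cube is examined twice, and $\mathcal G_j$ has at most $2^IB_jV_j$ children.

Therefore

$$
\mathbb E\,\Theta_n\le Cn^2\sum_{j<n}4^jV_j\min\{1/V_n,\ B_j\}.
$$

By Markov's inequality and Borel–Cantelli, almost surely $\Theta_n\le n^2\,\mathbb E\,\Theta_n$ for all large $n$. Thus

$$
\log_2\Theta_n\le\max_{0\le j\le n}\big[\,2j-v_j+\min\{v_n,\ dj\}\,\big]+O(\log n).
\tag{4.3}
$$

The maximum is at most $(d+2)n$, which proves the first assertion.

For the second, let $\nu=\liminf_n v_n/n\in[0,d]$. Take $n$ along a subsequence on which $v_n=\nu n+o(n)$. By the definition of $\nu$, we have $v_j\ge\nu j-o(n)$ uniformly in $j\le n$. Writing $x=j/n$, we obtain from (4.3)

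$$
\liminf_{n\to\infty}\frac{\log_2\Theta_n}{n}\le\max_{0\le x\le1}\big[(2-\nu)x+\min\{\nu,\ dx\}\big].
$$

If $\nu\le2$, the right side is at most $(2-\nu)+\nu=2\le2/\beta(d)$.

If $\nu>2$, then $d>2$. The bracket increases up to $x=\nu/d$ and decreases afterwards, so its maximum is

$$
\frac{\nu(d+2-\nu)}{d}\le\frac{(d+2)^2}{4d}=\frac2{\beta(d)} . \qquad ∎
$$

*Proof of Theorem 3.6.* Call an examination at depth $j$ *inaccurate* if its success frequency differs from $p_Q$ by at least $1/j$. By Hoeffding's inequality, this has probability at most

$$
2e^{-2R_j/j^2}\le2\alpha^2e^{-2(I+1)j}.
$$

Only threads $i<j$ examine cubes of depth $j$, so there are at most $j2^{Ij}$ possible examinations at that depth. The expected number of inaccurate examinations is thus at most $2\alpha^2\sum_jje^{-2j}<\alpha$. With probability at least $1-\alpha$ there are none, and almost surely there are finitely many.

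If an accurate examination is passed, then $p_Q\ge1/j$, and so $m(\lambda_Q)\ge\tau_jp_Q\ge\tau_j/j$. This proves the statements about claims.

Now suppose that $\overline{\mathcal L}\ne\emptyset$. We choose $d$ and $\eta>0$ as follows.

- If $D=I$, take $d=I$ and any $\eta$ for which $F=\{q\ge\eta\}$ is non-empty. The skeleton is then the full tree.
- If $D<I$, take any rational $d\in(D,I]$. Since $\overline{\mathcal L}=\bigcup_n\{q\ge1/n\}$, we can choose $\eta$ so that $F=\{q\ge\eta\}$ has dimension greater than $I-d$. Lemma A.2 then applies to $F$.

In both cases, almost surely, infinitely many of the independent threads with $d_i=d$ have a skeleton cube meeting $F$ at every depth. Take such a thread with $i$ so large that it has no inaccurate examination, and that $\eta-h\sqrt{2/j}\ge3/j$ for all $j>i$. By (3.1), every cube meeting $F$ passes in this thread. Hence all its sets $\mathcal G_j$ are non-empty.

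The conclusion of Lemma 4.2 holds almost surely for all threads at once, so it holds for this one. The thread's $s$-th step occurs by time $2^is$. Consequently

$$
M_t\ge\tau_n/n\ge4^n/n^2\qquad\text{whenever }t\ge2^i\Theta_n .
$$

Lemma 4.2 now gives (1.1) with $d$ in place of $D$. If $D<I$, let $d$ decrease to $D$ through the rationals and use the continuity of $\beta$. ∎

### 4.3. Proof of Theorem 3.7

We start from a barely transient chain and insert a sequence of barriers. Each barrier is open only near a hidden set of parameters, and the earlier barriers give no information on the next hidden choice.

**The hidden set.** Take integers $0=j_0<j_1<\cdots$ with

$$
j_k-j_{k-1}\ge k,\qquad \log j_{k+1}=o(j_k).
\tag{4.4}
$$

Put

$$
r_k=2^{-j_k},\qquad n_k=\lfloor (D/I)(j_k-j_{k-1})\rfloor,\qquad N_k=2^{In_k}.
$$

Since $N_k\ge2^{Dk-I}$, we have $\sum_k1/N_k<\infty$.

Give the closed cube $r_k(z+[0,1]^I)$, $z\in\mathbb Z^I$, the *color* $z\bmod 2^{n_k}$. There are $N_k$ colors. Let $\omega=(\omega_k)_{k\ge1}$ be a sequence of colors. At stage $0$ select $[0,1]^I$. At stage $k$ select the cubes of side $r_k$ and color $\omega_k$ that lie in a cube selected at stage $k-1$.

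Let $K_k$ be the union of the cubes selected at stage $k$, and let $K=\bigcap_kK_k$. By Lemma A.3, $\dim_HK=I-D$, and $K$ is a single point if $D=I$.

**The chains.** Let $\ell_k=3j_{k+1}2^{j_k}$ for $k\ge1$. The intervals $(\ell_k,2\ell_k]$ are disjoint. Define

$$
u_y(\lambda)=\min\{r_k,\ \operatorname{dist}(\lambda,K_k)\}\qquad\text{for }\ell_k<y\le2\ell_k,
$$

and $u_y=0$ for all other $y$. Consider the chain (4.1) with

$$
c_x(\lambda)=g_x\exp\Big(-\sum_{y=1}^xu_y(\lambda)\Big),\qquad g_x=(x+2)\log^2(x+2).
\tag{4.5}
$$

For $x\ge1$ we have $c_x/c_{x-1}=(g_x/g_{x-1})e^{-u_x}\in[e^{-1},4]$. So $P_\lambda(x,x+1)$ lies in $[1/5,4/5]$, and it is a $\tfrac14$-Lipschitz function of $u_x$. Changing $u_x$ by $\varepsilon$ therefore changes the transition law by at most $\varepsilon^2$ in $\chi^2$-divergence. The same bound follows for the squared Hellinger distance and the relative entropy. In particular, the family is regular with $h=1$.

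If $\lambda\in K$, then $c_x=g_x$, and the chain is transient.

Suppose instead that $\operatorname{dist}(\lambda,K_k)\ge r_k$. Then $u_y=r_i$ on the $i$-th interval for every $i\ge k$, so $c_x\le g_xe^{-3j_{i+1}}$ for $x>2\ell_i$. Moreover, $\sum_{x\le2\ell_i}g_x=O(\ell_i^2\log^2\ell_i)$, which is at most $Cj_{i+1}^44^{j_i}$. Hence

$$
\sum_xc_x\le Cj_{k+1}^44^{j_k}+C\sum_{i\ge k}e^{-3j_{i+1}}\,j_{i+2}^4\,4^{j_{i+1}} .
$$

The series converges by (4.4), because $4<e^3$. So there is a constant $C_0$, independent of $k$ and $\omega$, such that

$$
\operatorname{dist}(\lambda,K_k)\ge r_k\quad\Longrightarrow\quad m(\lambda)\le H_k:=C_0\,j_{k+1}^4\,4^{j_k}.
\tag{4.6}
$$

Every $\lambda\notin K$ satisfies the hypothesis of (4.6) for large $k$. Thus $\overline{\mathcal L}=K$, and all other parameters are positive recurrent.

**Lemma 4.3.** *Let $t_k=\lfloor N_k4^{j_k}/k^4\rfloor$. For any procedure there is an $\omega$ such that, almost surely on the event that only finitely many claims are false, $M_{t_k}\le H_k$ for all large $k$.*

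*Proof.* Choose the $\omega_k$ independently and uniformly, and let $\mathbb P_\omega$ be the law of the run. Say that $\gamma$ is *close* if $\operatorname{dist}(\gamma,K_k)<r_k$. A fixed point lies at distance less than $r_k$ from at most $3^I$ of the cubes of side $r_k$. Given $\omega_1,\dots,\omega_{k-1}$, it is therefore close with probability at most $3^I/N_k$.

Let $A_k$ be the event that a value above $H_k$ is claimed in the first $t_k$ steps, and that the first such claim has a close parameter.

Define a reference family by setting $u_y=r_i$ on the $i$-th interval for all $i\ge k$ and all parameters. Let $\mathbb Q$ be the law of the run for this family. It depends only on $\omega_1,\dots,\omega_{k-1}$.

The two families have the same kernel at every parameter that is not close. At a close parameter, their values of $u_x$ differ by at most $r_k$, for every $x$. Restrict both laws to the procedure's own randomness and its first $t_k$ steps. The chain rule for relative entropy gives

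$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\omega)\le r_k^2\sum_{t\le t_k}\mathbb Q(\gamma_t\text{ is close}).
$$

Since $\mathbb Q$ does not depend on $\omega_k$, the average of the right side over $\omega$ is at most $r_k^2t_k3^I/N_k\le3^Ik^{-4}$. For the same reason, the average of $\mathbb Q(A_k)$ is at most $3^I/N_k$. The inequalities of Pinsker and Jensen yield

$$
\int\mathbb P_\omega(A_k)\,d\omega\le\frac{3^I}{N_k}+\frac{3^{I/2}}{k^2}.
$$

This is summable in $k$. Hence $\sum_k\mathbb P_\omega(A_k)<\infty$ for almost every $\omega$, and for such an $\omega$ only finitely many $A_k$ occur, almost surely.

If only finitely many claims are false, then for large $k$ every claim above $H_k$ is true. By (4.6) its parameter is close. For such $k$, the inequality $M_{t_k}>H_k$ implies $A_k$. ∎

*Proof of Theorem 3.7.* By (4.4),

$$
\log_2H_k=2j_k+o(j_k),\qquad \log_2t_k=2j_k+D(j_k-j_{k-1})+o(j_k).
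$$

For the first family, take $j_k=(k+1)!-1$. Then (4.4) holds and $\log H_k/\log t_k\to2/(D+2)$. Lemma 4.3 gives the first bound.

For the second family, let $\rho=\max\{1,\,2D/(D+2)\}$ and take $j_k=k^2+\lfloor\rho^k\rfloor-1$. Then (4.4) holds and $j_k/j_{k-1}\to\rho$. For large $t$, let $k$ be the least index with $t\le t_k$. Then $t>t_{k-1}$, and $M_t\le H_k$ by Lemma 4.3. Therefore

$$
\limsup_{t\to\infty}\frac{\log M_t}{\log t}\le\lim_{k\to\infty}\frac{\log H_k}{\log t_{k-1}}=\frac{2\rho}{2+D(1-1/\rho)}=\beta(D). \qquad ∎
$$

**Remark 4.4.** The obstruction does not come from having to name a parameter. Suppose that a procedure reports only a non-decreasing bound $M_t$, with $\mathbb P(\sup_tM_t>\sup_\lambda m(\lambda))\le\alpha$ for every regular family. The reference family has $m\le H_k$ everywhere, so $\mathbb Q(M_{t_k}>H_k)\le\alpha$. The total variation distances bounded above are summable for almost every $\omega$. For the second family it follows that $\limsup_t\mathbb P_\omega(M_t>t^{\beta(D)+\varepsilon})\le\alpha$ for every $\varepsilon>0$.

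### 4.4. Proof of Proposition 3.4

There is a $G_\delta$ set $G\subset[0,1]^2$ whose projection on the first coordinate is not Borel. Indeed, $[0,1]$ has a non-Borel analytic subset, and every analytic set is the projection of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$ (Kechris, 1995, Section 14). We identify $\mathbb N^{\mathbb N}$ with the irrationals in $[0,1]$.

Write $G=\bigcap_iO_i$, where the $O_i$ are decreasing open proper subsets of $[0,1]^2$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[1/2,1]$ and to $0$ outside $(1/4,2)$. Enumerate the functions

$$
\chi\big(2^l\operatorname{dist}(\,\cdot\,,[0,1]^2\setminus O_i)\big),\qquad i\ge1,\ l\ge0,
$$

as $\varphi_1,\varphi_2,\dots$. At a point of $O_i$, at least one of the functions with index $i$ equals $1$, and at most three are non-zero. Outside $O_i$ they all vanish. Thus $\varphi_k=1$ infinitely often at each point of $G$, and $\varphi_k=0$ eventually at each other point.

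Choose integers $\ell_k\ge2$ with $\ell_{k+1}\ge4\ell_k$ and $\operatorname{Lip}(\varphi_k)\log\ell_k\le\ell_k$. Let $\psi_k$ vanish outside $(\ell_k,4\ell_k)$, equal $\log\ell_k$ on $[2\ell_k,3\ell_k]$, and be linear on the two remaining intervals. For each $z\in[0,1]$, define a family indexed by $\lambda$ through (4.1) and

$$
c_x(z,\lambda)=(x+1)^{-2}\exp\Big(\sum_k\varphi_k(z,\lambda)\,\psi_k(x)\Big).
$$

The functions $\log(c_x/c_{x-1})$ are uniformly bounded and $1$-Lipschitz in $(z,\lambda)$, so each family is regular. All the chains are recurrent, since $c_x\le1$.

If $\varphi_k(z,\lambda)=1$, the interval $[2\ell_k,3\ell_k]$ contributes at least $1/16$ to $\sum_xc_x$. So this sum is infinite on $G$. Off $G$ it is finite, because $c_x=(x+1)^{-2}$ for large $x$. Hence family $z$ is positive recurrent at every parameter exactly when $z$ lies outside the projection of $G$.

For any procedure, $z\mapsto\mathbb P_z(E)$ is Borel when $E$ depends on finitely many steps. By the monotone class theorem it is Borel for every measurable $E$. The set $\{z:\mathbb P_z(E)>1/2\}$ is therefore Borel, and it cannot be the complement of the projection of $G$. ∎

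## 5. Examples

### 5.1. Tandem queues

Consider $I$ exponential single-server queues in series, with Poisson arrivals of rate one and mean service times $\lambda\in\mathcal L=[1/2,1]^I$. Uniformization at rate $2I+2$ gives a regular family.

Popov (2026, Theorem 1.3) proves the following for irreducible open Jackson networks with no overloaded station. The network is null recurrent if one or two stations have load one, and transient if at least three do.

For $I=2$, Algorithm 3.1 is therefore recurrent. For $I=3$, it converges almost surely to the corner $(1,1,1)$, although the mean return time is also infinite on the three faces that meet there. For every $I\ge3$ the transient set has codimension three. Algorithm 3.5 then guarantees the exponents $2/5$ and $24/25$, however many stations there are. We do not claim that these exponents are optimal for this particular network.

### 5.2. Global and local proposals

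MPW ask when local proposals should be preferred to global ones. For sets of measure zero there is a provable separation.

Let $\mathcal L=[0,1]^I$, fix $\theta\in\mathcal L$, and use (4.5) with $u_y(\lambda)=|\lambda-\theta|$ for all $y$. This is a single queue whose only transient parameter is $\theta$. Summing the conductances gives

$$
m(\lambda)\le C\,|\lambda-\theta|^{-2}\log^2\big(2/|\lambda-\theta|\big).
$$

Call a procedure *global* if its claims up to step $t$ concern only the first $t$ points of an independent uniform sequence $U_1,U_2,\dots$. By Borel–Cantelli, for each $\varepsilon>0$ we have $|U_n-\theta|\ge n^{-1/I-\varepsilon}$ for all large $n$. A global procedure with finitely many false claims therefore satisfies

$$
\limsup_{t\to\infty}\frac{\log M_t}{\log t}\le\frac2I\qquad\text{almost surely.}
$$

For every $I\ge3$ this is strictly less than the exponent $\beta(I)$ guaranteed by Algorithm 3.5. With three parameters, the comparison is $2/3$ against $24/25$.

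## 6. Concluding remarks

For regular families, detecting transience by simulation requires neither a Lyapunov function nor an unstable set of positive measure. The size of the transient set affects only the cost, and the worst-case exponents depend only on its codimension.

Our results are asymptotic, and we have not optimized the factors $t^{o(1)}$ or the constants lost by sharing time among threads. The lower bounds and Proposition 3.4 use chains whose transition probabilities vary with the queue length. It remains open whether networks with finitely many distinct transition rules can force the same exponents.

## Appendix A. Lemmas

**Lemma A.1.** *In a regular family, the laws of $n$ steps of $X^{(\lambda)}$ and $X^{(\gamma)}$ from a common initial state are within total variation distance $h\sqrt n\,|\lambda-\gamma|$.*

*Proof.* Let $\varepsilon=h^2|\lambda-\gamma|^2/2$. We may assume $\varepsilon\le1$. By (2.1), $\sum_y\sqrt{P_\lambda(x,y)P_\gamma(x,y)}\ge1-\varepsilon$ for every $x$. Summing over one step at a time, the Hellinger affinity $A$ of the two path laws satisfies $A\ge(1-\varepsilon)^n\ge1-n\varepsilon$. By Cauchy–Schwarz, the total variation distance is at most $\sqrt{2(1-A)}\le\sqrt{2n\varepsilon}$. ∎

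**Lemma A.2.** *Let $F\subset[0,1]^I$ be compact with $\dim_HF>I-d$. The probability that the skeleton of thread $i$ contains a cube meeting $F$ at every depth tends to one as $i\to\infty$ with $d_i=d$.*

*Proof.* Choose $s$ with $I-d<s<\dim_HF$. By Frostman's lemma (Bishop and Peres, 2017, Chapter 3), there is a probability measure $\mu$ on $F$ with $\mu(Q)\le C2^{-sj}$ for all cubes $Q$ of depth $j$.

A given cube of depth $j$ belongs to the skeleton with probability $\pi_j=B_j2^{-Ij}$. We have $\pi_j=1$ for $j\le i$, and $\pi_j\ge2^{-(I-d)j-1}$ for all $j$. Let

$$
Z_n=\pi_n^{-1}\sum\mu(Q),
$$

where the sum runs over the skeleton cubes of depth $n$. Then $\mathbb EZ_n=1$.

Children are sampled without replacement. So two cubes of depth $n$ whose deepest common ancestor has depth $j$ are both retained with probability at most $\pi_n^2/\pi_j$. The pairs with a given $j$ have $\mu\times\mu$-measure at most $C2^{-sj}$. Hence

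$$
\mathbb EZ_n^2\le1+2C\sum_{j>i}2^{-(s-I+d)j}=:1+\varepsilon_i,
$$

and $\varepsilon_i\to0$. By Cauchy–Schwarz, $\mathbb P(Z_n>0)\ge1/(1+\varepsilon_i)$. The events $\{Z_n>0\}$ decrease in $n$, so their intersection satisfies the same bound. ∎

**Lemma A.3.** *The set $K$ of Section 4.3 has Hausdorff dimension $I-D$, and is a single point if $D=I$.*

*Proof.* A point belongs to $K$ exactly when its coordinates have binary expansions whose digits in the positions $(j_k-n_k,j_k]$ are those prescribed by $\omega_k$, for every $k$. If $D=I$, all digits are prescribed.

Let $J(j)$ count the free positions in $\{1,\dots,j\}$. The prescribed positions come last in each block $(j_{k-1},j_k]$, so

$$
J(j)\ge(1-D/I)j\quad\text{for all }j,\qquad J(j_k)\le(1-D/I)j_k+k .
$$

The set $K$ is covered by $2^{IJ(j_k)}$ cubes of side $2^{-j_k}$, and $k=o(j_k)$. Thus $\dim_HK\le I-D$.

Choosing the free digits independently and uniformly gives a probability measure on $K$. It assigns mass at most $3^I2^{-IJ(j)}\le3^I2^{-(I-D)j}$ to any set of diameter at most $2^{-j}$. The mass distribution principle gives $\dim_HK\ge I-D$. ∎
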